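# Asymptotically Optimal Dual Control for Discrete-time Bearing-only Circumnavigation: Circling Suffices for Accurate Sensors, Probing Can Pay for Poor Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the dual control problem of keeping a planar single-integrator agent at distance $d^*$ from an unknown target using sampled, noisy bearings. The target follows a known finite-dimensional linear motion model with unit-circle modes. The noise is independent across samples and has a known, smooth, positive, even density with positive mean cosine and Fisher information $\mathcal I$. We construct a globally convergent circumnavigation controller whose expected cumulative squared radial error over $N$ samples is $(2\nu d^{*2}/\mathcal I)\ln N+O(1)$, where $\nu$ is an integer determined by the motion model. Under an explicit accuracy condition, which covers von Mises noise of up to about $20^\circ$, no controller has a smaller minimax leading constant. This includes controllers that approach the target, where the information in one bearing is unbounded. Some accuracy condition is necessary: for a stationary target and sufficiently diffuse von Mises noise, occasional visits to the estimated target strictly reduce the constant.

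## I. INTRODUCTION

An agent that circles an uncooperative target using only a camera must infer the target's position from its own motion. Each move affects both the present tracking error and the quality of later estimates. *Bearing-only Target Localization and Circumnavigation* (BoTLC) is therefore a dual control problem in the sense of Feldbaum [1].

The standard architecture [2] uses certainty equivalence: the agent circles its current estimate, and the circling excites the estimator. It has been extended to constant-velocity targets [3]. Sui and Deghat [4] recently treated it directly in discrete time and removed the sampling-induced orbit bias by integral action. They assume a stationary target and exact bearings, and name target motion and measurement noise as future directions.

Noise has mostly been studied as an estimation issue. Pseudolinear filters are biased [5], which has motivated total least squares estimators for circumnavigation [6]. Other work optimizes sensor geometry [7], observer trajectories [8], or the time needed to reach a given accuracy [9]. In adaptive control, sharp logarithmic costs are known for linear regression models [10], and lower bounds for linear systems follow from the van Trees inequality [11], [12]. Gaps between certainty equivalence and probing have also been shown for other models with action-dependent observations [13].

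These results do not tell us whether circling the estimate is the right policy in BoTLC. The difficulty is that the Fisher information of a bearing grows as the inverse square of the range. An agent can obtain an arbitrarily large amount of it at bounded tracking cost, so the usual lower bounds become trivial. To our knowledge, the optimal cost has not been determined even for a stationary target. We address this question under the model of Section II, with three contributions.

- We give a globally convergent controller that circles at a prescribed non-resonant angular step and has cost $J^*\ln N+O(1)$, where $J^*=2\nu d^{*2}/\mathcal I$ (Theorem IV.1).
- We prove that $J^*$ is the exact minimax constant over all causal, possibly randomized controllers when the sensor meets an explicit accuracy condition. Without that condition, $J^*$ is still optimal among controllers that rarely approach the target (Theorem V.1). The main tool is an information inequality that remains effective at the singularity.
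- We prove that probing strictly improves on $J^*$ for a stationary target and sufficiently diffuse von Mises noise (Theorem V.2). Thus the asymptotic optimality of certainty equivalence depends on the noise level.

## II. PRELIMINARIES

### A. Background and Notation

As in [4], the agent knows its position $y_k\in\mathbb R^2$ and obeys
$$y_{k+1}=y_k+u_kT, \tag{1}$$
with no bound on $u_k$. The interval $T$ is either known or read off from the first nonzero move. Choosing $u_k$ is therefore equivalent to choosing $y_{k+1}$.

The target position is
$$x_k=\Psi_k\theta,\qquad \Psi_k:=\psi_k^\top\otimes I_2, \tag{2}$$
where $\theta\in\mathbb R^{2q}$ is unknown. The entries of $\psi_k\in\mathbb R^q$ form a basis of solutions of a known real linear recurrence. Its distinct characteristic roots $\lambda_i$ lie on the unit circle and have multiplicities $m_i$. In particular, $\psi_k\ne0$ for every $k$. Set
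$$\nu:=\sum_i m_i^2 .$$
Stationary, constant-velocity and constant-acceleration targets have $\nu=1,4,9$. The model with roots $1,e^{\pm\mathrm i\omega_0}$, which contains turns at a known rate, has $\nu=3$.

Write $d_k:=|x_k-y_k|$, $\varphi_k:=(x_k-y_k)/d_k$ and $\delta_k:=d_k-d^*$. The counterclockwise rotation of a vector $v$ by $\pi/2$ is $v^\perp$. The agent measures
$$z_k=\arg(x_k-y_k)+w_k \pmod{2\pi}, \tag{3}$$
with $\arg0:=0$. The $w_k$ are i.i.d. with a known smooth, positive, even density $f$ on the circle, and $c_f:=\mathbb E\cos w>0$. With $\ell:=-\ln f$, define
$$\mathcal I:=\mathbb E\,\ell'(w)^2=\mathbb E\,\ell''(w),\qquad L:=\max_w\lambda_{\max}\begin{bmatrix}\ell''(w)&\ell'(w)\\ \ell'(w)&0\end{bmatrix}. \tag{4}$$
Then $\mathbb E\,\ell'(w)=0$ and $0<\mathcal I\le L$. The main example is von Mises noise, $f(w)\propto e^{\kappa\cos w}$ with $\kappa>0$.

A *controller* is any measurable rule that computes $u_k$ from $z_0,\dots,z_k$ and an independent random seed, with $y_0$ fixed. A quantity is *predictable* if it is determined before the current measurement. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line.

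### B. Problem Statement

**Problem II.1 (Optimal Dual Control).** For an open ball $\Theta\subset\mathbb R^{2q}$, let
$$J_N(\theta):=\sum_{k<N}\mathbb E_\theta\,\delta_k^2,\qquad \mathcal V_N(\Theta):=\inf_{\text{controllers}}\ \sup_{\theta\in\Theta}J_N(\theta).$$
Determine the leading term of $\mathcal V_N(\Theta)$, and attain it with a controller that knows neither $N$ nor $\Theta$.

The cost penalizes only the sampled radial error, so competing controllers are not required to circle. They may also depend on $N$ and $\Theta$. Our benchmark is
$$J^*:=\frac{2\nu d^{*2}}{\mathcal I}. \tag{5}$$

### C. Motivation: Shortcomings of Existing Methods

Neither the usual estimator nor the usual lower bound settles Problem II.1.

**Proposition II.1.** *Let the target be stationary at $x$.*

1. *Suppose the estimator of [4], $\hat x_{k+1}=\hat x_k+k_x(I_2-\varphi_k\varphi_k^\top)(y_k-\hat x_k)$ with $k_x>0$, is run with the measured direction in place of $\varphi_k$. Then $\hat x_k-x$ and $\delta_k$ cannot both tend to zero in probability.*
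2. *Suppose $x$ has a continuous prior density that is positive at $y$. Then the prior-averaged Fisher information of one bearing taken at $y$ is infinite in every direction.*

*Proof.* If both errors vanished, then $|\hat x_{k+1}-\hat x_k|-k_xd^*|\sin w_k|$ would tend to zero in probability, contradicting convergence of $\hat x_k$. For the second claim, the information in a unit direction $v$ is $\mathcal I(v\cdot\varphi^\perp)^2/|x-y|^2$. Its planar integral diverges at $x=y$. ∎

**Remark II.1.** The singularity reflects a real alternative to circling. Heuristically, a bearing taken from inside the uncertainty region shrinks that region by a constant factor and costs about $d^{*2}$. Probing and circling then both have logarithmic cost, and only the constants can separate them.

## III. PROPOSED ALGORITHM

Choose an angular step $\alpha$, and set $v_k:=[\cos k\alpha,\ \sin k\alpha]^\top$ and $h_k:=\Psi_k^\top v_k^\perp$. Divide time into epochs $\mathcal K_m:=\{2^m,\dots,2^{m+1}-1\}$, $m\ge m_0$. Before the first epoch, the agent follows any fixed path.

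During epoch $m$, a supervisor holds a coarse estimate $\bar\theta_m$ and a radius $R_m$, starting from $\bar\theta_{m_0}=0$ and $R_{m_0}=d^*$. For $k\in\mathcal K_m$, define the disc
$$\mathcal D_k:=\{x:\ |x-\Psi_k\bar\theta_m|\le d^*\rho_m\},\qquad \rho_m:=2^{-0.3m}.$$
The agent moves to
$$y_k=\check x_k-R_mv_k, \tag{6}$$
where the center $\check x_k$ is the projection of the estimate $\hat x_k$ onto $\mathcal D_k$. The estimator is
$$\xi_k:=v_k^\perp\cdot\check x_k+\frac{R_m}{\mathcal I}\,\ell'(z_k-\arg v_k), \tag{7}$$
$$\hat x_k:=\Psi_k\Big(\sum_{j<k}h_jh_j^\top\Big)^{-1}\sum_{j<k}h_j\xi_j, \tag{8}$$
with $\xi_j:=0$ before the first epoch. At the end of epoch $m$, the supervisor evaluates
$$S_m:=2^{-m}\sum_{k\in\mathcal K_m}\Big(1-\frac{\cos(z_k-k\alpha)}{c_f}\Big).$$

- If $S_m\le S^*$, it *accepts*. It sets $R_{m+1}=\max\{d^*,R_m/2\}$ and takes $\bar\theta_{m+1}$ to be the minimizer of $\sum_{k\in\mathcal K_m}(\xi_k-h_k\cdot\theta')^2$ over $\theta'$.
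- Otherwise it *rejects*, and sets $R_{m+1}=\Lambda R_m$ and $\bar\theta_{m+1}=\bar\theta_m$.

**Remark III.1.** The algorithm needs only finitely many running sums. Equation (7) is a score correction of the kind used in one-step estimation [14, Sec. 5.7]. The regressors $h_k$ are deterministic, which avoids the correlation responsible for pseudolinear bias. The radius update follows the zooming idea of Brockett and Liberzon [15].

## IV. STABILITY ANALYSIS

In all proofs we rescale lengths so that $d^*=1$.

**Assumption IV.1.** The angular step satisfies $e^{2\mathrm i\alpha}\ne\lambda_i\lambda_j$ for all $i,j$. The threshold $S^*>0$ is sufficiently small, and $\Lambda$ and $m_0$ are sufficiently large, depending only on $f$, the motion model and $\alpha$.

The first condition excludes finitely many angles. For polynomial motion it says $\alpha\notin\pi\mathbb Z$.

**Lemma IV.1.** *Let $\Gamma_k:=\sum_{j<k}\psi_j\psi_j^\top$. For large $k$,*
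$$\psi_k^\top\Gamma_k^{-1}\psi_k=\frac\nu k+O(k^{-2}),\qquad \ln\det\Gamma_k=\nu\ln k+O(1), \tag{9}$$
$$\max_{j\le4k}\psi_j^\top\Gamma_k^{-1}\psi_j\le\frac Ck,\qquad \Gamma_k\succeq ckI,\qquad c\Gamma_k\preceq\Gamma_{2k}-\Gamma_k\preceq C\Gamma_k. \tag{10}$$
*Under the condition on $\alpha$, the matrix $\sum_{j<k}h_jh_j^\top$ lies between $(\frac12\pm\frac Ck)\,\Gamma_k\otimes I_2$.*

*Proof.* Pass to the complex basis $j\mapsto\lambda_i^j(j/k)^p$, $0\le p<m_i$. By summation by parts, inner products between different roots are $O(1)$. Hence $\Gamma_k/k$ becomes a block diagonal matrix of Hilbert matrices of orders $m_i$, up to $O(1/k)$.

The entries of the inverse Hilbert matrix of order $m$ sum to $m^2$, which gives the first formula in (9). Undoing the scaling gives the second, since $\sum_{p<m}(2p+1)=m^2$. It also gives $\Gamma_k\succeq ckI$.

The basis functions are bounded for $j\le4k$, and $(\Gamma_{2k}-\Gamma_k)/k$ converges blockwise to Gram matrices of monomials on $[1,2]$. This proves the rest of (10).

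Finally, $v_j^\perp v_j^{\perp\top}-I_2/2$ is a linear combination of $e^{\pm2\mathrm ij\alpha}$. By non-resonance, its contribution in the scaled basis is $O(1)$. ∎

Put $|\theta'|_m:=\max_{j<2^{m+1}}|\Psi_j\theta'|$. By Lemma IV.1, we can choose $m_0$ so that (8) is defined and, for some $C_0\ge1$ and all $m\ge m_0$,
$$|\theta'|_{m+1}\le C_0\Big(2^{-m}\sum_{k\in\mathcal K_m}(h_k\cdot\theta')^2\Big)^{1/2}\le C_0|\theta'|_m. \tag{11}$$
We take $\Lambda\ge2C_0$.

The next two lemmas allow *any predictable centers* $\check x_k\in\mathcal D_k$, a freedom used in Theorem V.2. Their bounds are uniform over these choices and over $\theta$ in bounded sets.

**Lemma IV.2.** *Suppose Assumption IV.1 holds. Let $\tau$ be the first time from which $R_m=d^*$ and $|x_k-\Psi_k\bar\theta_m|\le d^*\rho_m/2$ hold permanently. Then $\mathbb P(\tau>k)\le C\exp(-ck^c)$. Moreover, $R_m$ and $|\check x_k|$ are deterministically bounded by a polynomial in $k\in\mathcal K_m$.*

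*Proof.* *Step 1: Measurement decomposition.* Let $e_k:=(x_k-\check x_k)/R_m$, so that $x_k-y_k=R_m(v_k+e_k)$. Let $\vartheta_k\in(-\pi,\pi]$ represent $\arg(v_k+e_k)-k\alpha$. Elementary geometry gives, for every value of $e_k$,
$$|\vartheta_k|\le C|e_k|,\qquad|\vartheta_k-v_k^\perp\cdot e_k|\le C|e_k|^2,\qquad|\sin\vartheta_k|\ge\frac{|v_k^\perp\cdot e_k|}{1+|e_k|}. \tag{12}$$
Since $\mathbb E\,\ell'(w+\vartheta)=\mathcal I\vartheta+O(\vartheta^2)$, we can write
$$\xi_k-h_k\cdot\theta=R_m\big(\ell'(w_k)/\mathcal I+\mu_k+\mu_k'\big). \tag{13}$$
Here $\mu_k$ is a martingale difference with $|\mu_k|\le C\min\{1,|e_k|\}$, and $|\mu_k'|\le C|e_k|^2$. Also, the $k$th summand of $S_m$ has conditional mean $1-\cos\vartheta_k$.

Call epoch $m$ *good* if both of the following are at most $2^{-0.4m}$:

- the distance from $S_m$ to the epoch average of $1-\cos\vartheta_k$;
- the $|\cdot|_{m+1}$ norm of the epoch least squares fit to $\ell'(w_k)/\mathcal I+\mu_k$.

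By (11), each fitted position is a sum of bounded martingale differences with deterministic weights $O(2^{-m})$. The Azuma–Hoeffding inequality and a union bound show that an epoch fails to be good with probability at most $C\exp(-c2^{0.2m})$.

*Step 2: Good epochs.* Let $\varepsilon_m:=|\theta-\bar\theta_m|_m/R_m$. In a good epoch, (11) and (12) give
$$\frac{(\varepsilon_m/C_0-\rho_m)_+^2}{2(2+\varepsilon_m)^2}-2^{-0.4m}\le S_m\le C(\varepsilon_m+\rho_m)^2+2^{-0.4m}. \tag{14}$$
If the epoch is also accepted, (11) and (13) give
$$\varepsilon_{m+1}\le C(\varepsilon_m^2+2^{-0.4m}). \tag{15}$$
The constants in (14) and (15) do not depend on $S^*$, $\Lambda$ or $\theta$.

Fix $S^*$ small and let $m$ be large. By (14), acceptance of a good epoch forces $\varepsilon_m\le C\sqrt{S^*}$. Then (15) yields
$$\varepsilon_{m+1}\le CS^*,\qquad\varepsilon_{m+1}\le\varepsilon_m/2+C2^{-0.4m}.$$
If the next epoch is good, the upper bound in (14) shows that it too is accepted. A rejection always gives $\varepsilon_{m+1}\le\varepsilon_m/2$, by (11).

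*Step 3: Acquisition.* On every trajectory, boundedness of $\ell'$ and (11) give
$$R_{m+1}\le\Lambda R_m,\qquad|\bar\theta_{m+1}|_{m+1}\le C_0(|\bar\theta_m|_m+CR_m).$$
These imply the polynomial bounds, and also $\varepsilon_m\le C2^{Cm}$.

Suppose all epochs from a large index $n$ onward are good. Each rejection halves $\varepsilon_m$, so (14) forces an acceptance within $Cn$ epochs. All later epochs are then accepted. After another $Cn$ epochs, $R_m=1$ and $\varepsilon_m\le C2^{-0.4m}\le\rho_m/2$ permanently. Therefore
$$\mathbb P(\tau>2^{Cn})\le\sum_{m\ge n}C\exp(-c2^{0.2m}),$$
which proves the tail bound. ∎

**Lemma IV.3.** *Suppose Assumption IV.1 holds, and let $d^*=1$. Then*
$$\Big\|\hat x_k-x_k-\frac1{\mathcal I}\Psi_k\Big(\sum_{j<k}h_jh_j^\top\Big)^{-1}\sum_{j<k}h_j\ell'(w_j)\Big\|_4\le Ck^{-0.6}. \tag{16}$$
*Further, let $x'$ be a random point with projection $\check x$ onto $\mathcal D_k$, let $v$ be a random unit vector, and let $R\in\{1,R_m\}$. Then*
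$$\big\||x_k-\check x+Rv|-1-v\cdot(x_k-x')\big\|_2\le Ck^{0.3}\|x_k-x'\|_4^2+C/k. \tag{17}$$

*Proof.* For $j\in\mathcal K_m$, Lemma IV.2 implies
$$\|R_m-1\|_8+\|x_j-\check x_j\|_8\le Cj^{-0.3}. \tag{18}$$
Substitute (13) into (8), whose weights are $O(1/k)$ by Lemma IV.1. By Burkholder's inequality, the martingale terms $(R_m-1)\ell'(w_j)/\mathcal I+R_m\mu_j$ contribute $O(k^{-0.8})$ in $L^4$. The terms $R_m\mu_j'$ contribute at most $Ck^{-1}\sum_{1\le j<k}j^{-0.6}=O(k^{-0.6})$. The samples before the first epoch contribute $O(1/k)$. This proves (16).

On $\{\tau\le k\}$ we have $R=1$, $|x_k-\check x|\le|x_k-x'|$, and
$$|\check x-x'|\le(|x_k-x'|-\rho_m/2)_+\le|x_k-x'|^2/\rho_m.$$
Combine these with $\big||v+e|-1-v\cdot e\big|\le|e|^2/2$. On $\{\tau>k\}$, use Hölder's inequality with the polynomial and tail bounds of Lemma IV.2. This proves (17). ∎

**Theorem IV.1.** *Suppose Assumption IV.1 holds. Under the algorithm of Section III, for every $\theta$ and $y_0$, we have $\delta_k\to0$ and $\varphi_k-v_k\to0$ almost surely. Uniformly for $\theta$ in bounded sets,*
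$$\mathbb E_\theta|\hat x_k-x_k|^2=\frac{2J^*}{k}+O(k^{-1.1}),\qquad\mathbb E_\theta\,\delta_k^2=\frac{J^*}{k}+O(k^{-1.1}).$$
*Consequently, $J_N(\theta)=J^*\ln N+O(1)$.*

*Proof.* The time $\tau$ is almost surely finite, and after it $R_m=1$ and $|x_k-\check x_k|\le2\rho_m\to0$. This gives the almost sure statements.

By Lemma IV.1, the linear term in (16) has covariance $\frac{2\nu}{\mathcal Ik}I_2+O(k^{-2})$ and $L^4$ norm $O(k^{-1/2})$. The first expansion follows. The second follows from (17) with $x'=\hat x_k$ and $v=v_k$. ∎

## V. OPTIMALITY ANALYSIS

### A. Accurate Sensors: No Controller Improves on Circling

We bound the tracking error from below using a majorant of the observed information. We then bound the expected benefit of a close approach. A potential function combines the two estimates.

Fix any controller. Give $\theta$ the prior density
$$p_0(\theta)\propto\exp\big(-1/(1-|\theta-\theta_0|^2/r_\Theta^2)\big)$$
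on the ball $\Theta$, whose center and radius are $\theta_0$ and $r_\Theta$. Expectations in this subsection include the prior.

Fix $\eta\in(0,1/8)$. Constants may depend on $\eta$, $\Theta$, $f$ and the motion model, but not on the controller or on $N$. We consider $k\ge k_0$, where $k_0$ is a sufficiently large constant.

Given the seed and $z_0,\dots,z_{k-1}$, the positions $y_0,\dots,y_k$ are fixed, and the posterior density is
$$p(\theta)\propto p_0(\theta)\prod_{j<k}f\big(z_j-\arg(\Psi_j\theta-y_j)\big).$$
All derivatives below are in $\theta$, with these data held fixed. Almost surely, every $d_j$ is positive. Direct differentiation gives
$$H:=-\nabla^2\ln p=-\nabla^2\ln p_0+\sum_{j<k}\Psi_j^\top H_j\Psi_j,$$
$$H_j:=d_j^{-2}\Big(\ell''(w_j)\varphi_j^\perp\varphi_j^{\perp\top}+\ell'(w_j)(\varphi_j\varphi_j^{\perp\top}+\varphi_j^\perp\varphi_j^\top)\Big)\preceq Ld_j^{-2}I_2,$$
where $w_j=z_j-\arg(x_j-y_j)$.

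Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\eta]$ and to $0$ on $[2\eta,\infty)$. Put $K:=L+4$. For $r>0$ and a unit vector $\varphi$, define
$$A(r\varphi):=s(r)\varphi^\perp\varphi^{\perp\top}+b(r)I_2,$$
$$s(r):=\mathcal I(1-\chi(r))\frac{1+r^{-4}}2,\qquad b(r):=\eta+\frac{K\chi(r)}{r^2}.$$
We have $A\succeq\eta I_2$ and $\operatorname{tr}A\ge\mathcal I/2$. On $r\ge\eta$, both $A$ and its first derivatives are bounded. With $A_j:=A(x_j-y_j)$, set
$$M_k:=\sum_{j<k}\Psi_j^\top A_j\Psi_j,\qquad G_k:=\sum_{j<k}\tfrac12(\operatorname{tr}A_j)\psi_j\psi_j^\top,$$
$$P_k:=\Psi_kM_k^{-1}\Psi_k^\top,\qquad g_k:=\psi_k^\top G_k^{-1}\psi_k,\qquad Q_k:=\sum_{j<k,\ d_j\le\eta}4d_j^{-2}\Psi_j^\top\Psi_j.$$
We drop the subscript $k$ from these five quantities when it is clear. Note that $Q\preceq M$, and that $M$ and $G\otimes I_2$ are comparable up to constants. Since $M\succeq\eta\Gamma_k\otimes I_2$ and $G\succeq\mathcal I\Gamma_k/4$, Lemma IV.1 gives
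$$\|\Psi_jM^{-1/2}\|^2+|G^{-1/2}\psi_j|^2\le\frac Ck\quad(j\le k),\qquad g\le\frac{5\nu}{\mathcal Ik}. \tag{19}$$

Given $\theta$, the matrices
$$D_j:=(1-\chi(d_j))\big(H_j-\mathcal Id_j^{-2}\varphi_j^\perp\varphi_j^{\perp\top}\big)$$
are bounded martingale differences. Since $(1+r^{-4})/2\ge r^{-2}$, they satisfy $H_j-D_j\preceq A_j-4\chi(d_j)d_j^{-2}I_2$. Define
$$Z_k:=\eta^{-1}\Big\|(\Gamma_k\otimes I_2)^{-1/2}\Big(-\nabla^2\ln p_0+\sum_{j<k}\Psi_j^\top D_j\Psi_j\Big)(\Gamma_k\otimes I_2)^{-1/2}\Big\|.$$
The normalized martingale increments are $O(1/k)$, and $\nabla^2\ln p_0$ has moments of all orders. Burkholder's inequality and (10) therefore give
$$H\preceq(1+Z_k)M-Q,\qquad\mathbb EZ_k^8\le Ck^{-4}. \tag{20}$$

The next lemma contains the integration by parts behind weighted van Trees inequalities [16], [17] and a vector-field form of the integrated Bochner identity [18]. We check that both hold despite the singularities.

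**Lemma V.1.** *Let $a(\theta)$ be a vector field that is smooth away from $\bigcup_{j<k}\{d_j=0\}$, with $M^{1/2}a$ and $M^{1/2}(\nabla a)M^{-1/2}$ uniformly bounded. Let $F(\theta)$ be uniformly bounded and smooth away from $\bigcup_{j\le k}\{d_j=0\}$, with gradient integrable on $\Theta$. Both may depend on the data. Write $\operatorname{div}_pa:=\operatorname{div}a+a\cdot\nabla\ln p$. Then, conditionally on the data,*
$$\mathbb E[a\cdot\nabla F]=-\mathbb E[F\operatorname{div}_pa],\qquad\mathbb E(\operatorname{div}_pa)^2=\mathbb E\big[a^\top Ha+\operatorname{tr}((\nabla a)^2)\big]. \tag{21}$$

*Proof.* The product rule gives
$$\operatorname{div}(pFa)=p\,(a\cdot\nabla F+F\operatorname{div}_pa),$$
$$\operatorname{div}\big(p\,[a\operatorname{div}_pa-(\nabla a)a]\big)=p\,\big[(\operatorname{div}_pa)^2-a^\top Ha-\operatorname{tr}((\nabla a)^2)\big].$$
Boundedness of $M^{1/2}a$ implies $|\Psi_ja|\le C\min\{1,d_j\}$ for $j<k$. This cancels the singularities of the likelihood derivatives. Hence both fields under the divergence are bounded, and both right-hand sides are integrable. The fields vanish at $\partial\Theta$. The singular sets have codimension two, so the flux through tubes around them tends to zero. The divergence theorem gives (21). ∎

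Fix a smooth function $F_0$, supported in $(1/2,3/2)$, with $F_0(r)=r-1$ near $1$ and $|F_0(r)|\le|r-1|$.

**Lemma V.2.** *Every controller satisfies*
$$\mathbb EF_0(d_k)^2\ge\mathbb E\big[F_0'(d_k)^2\varphi_k^\top P_k\varphi_k\big]-Ck^{-3/2}.$$

*Proof.* Take $F=F_0(d_k)$ and $a=M^{-1}\nabla F$. By (19),
$$a\cdot\nabla F=a^\top Ma=F_0'(d_k)^2\varphi_k^\top P\varphi_k\le C/k,\qquad|\Psi_ja|\le C/k.$$
Define $2\times2$ matrices $B_j$ by $B_jv:=(\partial_vA)(x_j-y_j)\,\Psi_ja$. Differentiating $Ma=\nabla F$ gives
$$M^{1/2}(\nabla a)M^{-1/2}=M^{-1/2}\Big(\nabla^2F-\sum_{j<k}\Psi_j^\top B_j\Psi_j\Big)M^{-1/2}. \tag{22}$$
By (19), the term $\nabla^2F$ and all terms with $d_j>\eta$ together contribute $O(1/k)$.

For $d_j\le\eta$, we have $B_j=-2Kd_j^{-3}(\Psi_ja)\varphi_j^\top$. Stack the matrices $\sqrt K\,d_j^{-1}\Psi_jM^{-1/2}$ for these indices into a matrix $W$. Then $W^\top W\preceq I$, and the contribution of these indices to (22) is
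$$W^\top\operatorname{blockdiag}\big(2d_j^{-1}(\Psi_ja)\varphi_j^\top\big)W. \tag{23}$$
Its squared Frobenius norm is at most $a^\top Qa\le C/k$, regardless of the number or depth of the close approaches. This is the calculation that proves strong self-concordance of the logarithmic barrier [19].

Thus Lemma V.1 applies, and $\operatorname{tr}((\nabla a)^2)\le a^\top Qa+Ck^{-3/2}$. The term $a^\top Qa$ cancels against (20), so
$$\mathbb E(\operatorname{div}_pa)^2\le\mathbb E[a^\top Ma]+Ck^{-3/2}.$$
Expanding $\mathbb E(F+\operatorname{div}_pa)^2\ge0$ with (21) completes the proof. ∎

The next lemma handles probing. It expresses that an agent cannot reliably come much closer to the target than its current uncertainty allows. Let $\pi_k:=\mathbb P(d_k<3\eta)$.

**Lemma V.3.** *Every controller satisfies*
$$\mathbb E\ln\big(1+K\chi(d_k)g_k/d_k^2\big)\le\big(\ln(9+2L)+Ck^{-1/4}\big)\pi_k+Ck^{-9/8}.$$

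*Proof.* *Step 1: Test fields.* Let $\omega=\omega(d_k)\in[0,1]$ be a smooth cutoff, equal to $1$ for $d_k\le2\eta$ and to $0$ for $d_k\ge3\eta$. Let $\mathsf e_1,\mathsf e_2$ be the coordinate vectors, and put
$$\beta:=G^{-1}\psi_k/\sqrt g,\qquad a_i:=\omega\,\beta\otimes\mathsf e_i,\qquad F_i:=\omega\,\varphi_k\cdot\mathsf e_i.$$
Then $\beta^\top G\beta=1$ and $\Psi_ka_i=\omega\sqrt g\,\mathsf e_i$. The unit radial field in the plane has divergence $1/r$, so
$$\sum_ia_i^\top Ma_i=2\omega^2,\qquad\sum_iF_i^2=\omega^2,\qquad\sum_ia_i\cdot\nabla F_i=\sqrt g\,\Big(\frac{\omega^2}{d_k}+\omega\omega'\Big). \tag{24}$$

*Step 2: Derivatives.* In any direction,
$$\partial\beta=-(G^{-1}-\tfrac12\beta\beta^\top)(\partial G)\beta.$$
Since $a_i$ takes values in $\mathbb R^q\otimes\mathsf e_i$, the quantity $\operatorname{tr}((\nabla a_i)^2)$ involves only the Jacobian of $\omega\beta$ along that subspace. After conjugation by $G^{1/2}$, this Jacobian equals
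$$-\omega\big(I-\tfrac12G^{1/2}\beta\beta^\top G^{1/2}\big)\sum_{j<k}\tfrac12(\partial_i\operatorname{tr}A)(x_j-y_j)\,(\psi_j\cdot\beta)\,G^{-1/2}\psi_j\psi_j^\top G^{-1/2},$$
plus an $O(k^{-1/2})$ term from $\omega'$. The first matrix factor has norm at most one. By (19), the indices with $d_j>\eta$ contribute $O(k^{-1/2})$.

For the other indices, repeat (23) with rows $\sqrt K\,d_j^{-1}\psi_j^\top G^{-1/2}$. Their contribution has squared Frobenius norm at most
$$4\omega^2\sum_{j<k,\ d_j\le\eta}(\psi_j\cdot\beta)^2/d_j^2=a_i^\top Qa_i\le2.$$
The same estimate bounds the derivatives along the other coordinate subspace. Since $M$ is comparable to $G\otimes I_2$, Lemma V.1 applies. Moreover,
$$\operatorname{tr}((\nabla a_i)^2)\le a_i^\top Qa_i+Ck^{-1/2}\mathbf 1_{\{d_k<3\eta\}}.$$
Using (20), (21), (24) and $Z_k\le k^{-1/4}+k^{7/4}Z_k^8$, we obtain
$$\sum_i\mathbb E(\operatorname{div}_pa_i)^2\le(2+Ck^{-1/4})\pi_k+Ck^{-9/4}.$$
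The first identity in (21), together with (24) and the Cauchy–Schwarz inequality, now gives
$$\mathbb E\big[\omega^2\sqrt g/d_k\big]\le(\sqrt2+Ck^{-1/4})\pi_k+Ck^{-9/8}. \tag{25}$$

*Step 3: Taking logarithms.* On $[0,\infty)$, the function $\ln(1+t^2)$ lies below its tangent at $t=\sqrt{2K}$. On $[1,\infty)$ this follows from concavity. At $0$ it follows from $\ln(1+2K)>2$, and on $[0,1]$ it then follows from convexity.

Apply this tangent bound to $t=\sqrt{Kg}\,\omega^2/d_k$ on the event $\{d_k<3\eta\}$, and use (25). Since $\chi\le\omega^4$ and $1+2K=9+2L$, the claim follows. ∎

A bearing supplies tangential information, whereas the cost involves radial uncertainty. The following potential relates the two. It modifies the log-determinant argument familiar from adaptive regression [10].

**Lemma V.4.** *The potential $\Phi_k:=4\ln\det G_k-\ln\det M_k$ satisfies $\Phi_k\ge2\nu\ln k-C$ and*
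$$\Phi_{k+1}-\Phi_k\le s(d_k)\,\varphi_k^\top P_k\varphi_k+2\ln\big(1+b(d_k)g_k\big)+Ck^{-2}.$$
*Also, $\mathbb E\Phi_{k_0}\le C$.*

*Proof.* Averaging $M$ with its conjugate under a quarter turn of the plane gives $G\otimes I_2$. Concavity of $\ln\det$ yields $\det M\le(\det G)^2$. Hence $\Phi_k\ge2\ln\det G_k\ge2\nu\ln k-C$, by (9).

Next, use the identity $v^\top P^{-1}v=\min\{\theta'^\top M\theta':\Psi_k\theta'=v\}$. Testing it with $\theta'=(G^{-1}\psi_k/g)\otimes\mathsf e_i$ gives $\operatorname{tr}P^{-1}\le2/g$. The harmonic mean of the eigenvalues of $P$ is therefore at least $g$, and so are their arithmetic and geometric means. Thus
$$\operatorname{tr}P\ge2g,\qquad\det(I_2+bP)\ge(1+bg)^2\quad(b\ge0). \tag{26}$$

Add the two parts of $A_k$ in turn. By the matrix determinant lemma, (19) and (26), the rank-one part changes the potential by
$$4\ln(1+sg/2)-\ln(1+s\varphi_k^{\perp\top}P\varphi_k^\perp)\le s\,\varphi_k^\top P\varphi_k+Ck^{-2}.$$
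Let $P'$ and $g'\le g$ be the values after this update. They also satisfy (26), so the isotropic part changes the potential by
$$4\ln(1+bg')-\ln\det(I_2+bP')\le2\ln(1+bg).$$

Finally, $\Phi_{k_0}\le C+C\sum_{j<k_0}\ln^+(1/d_j)$. The posterior density before sample $j$ is at most $(\max f/\min f)^j\max p_0$. Each of these finitely many logarithms therefore has uniformly bounded expectation. ∎

**Theorem V.1.** *Consider the model of Section II and any open ball $\Theta$.*

1. *If*
$$\mathcal I>2\ln(9+2L), \tag{27}$$
*then*
$$\lim_{N\to\infty}\frac{\mathcal V_N(\Theta)}{\ln N}=\frac{2\nu d^{*2}}{\mathcal I},$$
*and the controller of Theorem IV.1 attains this limit.*
2. *Whether or not (27) holds, suppose a controller satisfies $\sup_{\theta\in\Theta}\sum_{k<N}\mathbb P_\theta(d_k<d_c)=o(\ln N)$ for some $d_c>0$. Then $\liminf_N\sup_{\theta\in\Theta}J_N(\theta)/\ln N\ge J^*$.*

*Proof.* Let $\bar J_N$ be the prior average of $J_N$, which we may assume finite, and let $\Pi_N:=\sum_{k_0\le k<N}\pi_k$. The definitions of $s$, $b$ and $F_0$ give
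$$s(d_k)\le\mathcal IF_0'(d_k)^2+C|\delta_k|,$$
$$\ln(1+b(d_k)g)\le\eta g+\ln(1+K\chi(d_k)g/d_k^2),$$
$$F_0(d_k)^2\le\delta_k^2-(1-3\eta)^2\mathbf 1_{\{d_k<3\eta\}}.$$
Sum the inequality of Lemma V.4 over $k_0\le k<N$, take expectations, and apply Lemmas V.2 and V.3 and (19). The non-summable error terms satisfy
$$\sum_k\mathbb E|\delta_k|/k\le C\bar J_N^{1/2},\qquad C\sum_kk^{-1/4}\pi_k\le\eta\Pi_N+C.$$
We obtain
$$\mathcal I\bar J_N+C\bar J_N^{1/2}\ge\Big(2\nu-\frac{10\nu\eta}{\mathcal I}\Big)\ln N+\Big(\mathcal I(1-3\eta)^2-\eta-2\ln(9+2L)\Big)\Pi_N-C, \tag{28}$$
with constants independent of the controller.

Under (27), the coefficient of $\Pi_N$ is positive for small $\eta$. In the second case, $\Pi_N=o(\ln N)$ once $3\eta<d_c$. In both cases, letting $N\to\infty$ and then $\eta\to0$ gives the lower bound $2\nu/\mathcal I$, because $\sup_\Theta J_N\ge\bar J_N$. Theorem IV.1 supplies the matching upper bound. ∎

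**Remark V.1.** For von Mises noise, $L=2\kappa/\sqrt3$ and $\mathcal I=\kappa c_f$. The Bessel-ratio bound $c_f\ge\kappa/(1+\sqrt{1+\kappa^2})$ from [20] gives $\mathcal I>\kappa-1$. At $\kappa=8$ we have $2\ln(9+4\kappa/\sqrt3)<6.7$, and this expression grows more slowly than $\kappa$. Hence (27) holds for all $\kappa\ge8$, corresponding to angular standard deviations up to about $20^\circ$.

### B. Inaccurate Sensors: Probing Can Improve on Circling

We now show that (27) cannot simply be dropped. For a very noisy sensor, the information from one visit to the estimated target almost repays its cost. The visit also makes later uncertainty slightly anisotropic. The agent can then pause where its radial uncertainty is smaller and its tangential uncertainty is larger.

**Theorem V.2.** *There is $\kappa_0>0$ with the following property. For a stationary target and von Mises noise with $0<\kappa<\kappa_0$, there is a controller such that, for every ball $\Theta$,*
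$$\limsup_{N\to\infty}\frac{\sup_{\theta\in\Theta}J_N(\theta)}{\ln N}<\frac{2d^{*2}}{\mathcal I}.$$

*Proof.* Part I proves a strict gain in a Gaussian model. Part II implements that model with sampled bearings.

We use two known identities. Let $X$ have finite fourth moment, let $B$ be an independent Brownian motion, and put $Y_t=tX+B_t$. Write $\mathrm{MI}$ for mutual information and $\operatorname{mmse}(t):=\mathbb E|X-\mathbb E[X\mid Y_t]|^2$. Then
$$2\,\mathrm{MI}(X;Y_{[0,t]})=\int_0^t\operatorname{mmse}(t')\,dt' \tag{29}$$
by [21]. For scalar $X$, we also have $\operatorname{mmse}'(t)=-\mathbb E[\operatorname{Var}(X\mid Y_t)^2]$ by [22].

**Part I.** *Step 1: The model.* Let $X\sim\mathcal N(0,I_2)$. We observe $\zeta=\arg X+w$ and $Y_t=tX+B_t$, with all noises independent. Let $\Sigma:=\operatorname{Cov}(X\mid\zeta,Y_1)$, and let $v$ be the coordinate vector $\mathsf e_i$ with the smaller $\Sigma_{ii}$. Set
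$$\Delta:=\mathbb E|\Sigma_{11}-\Sigma_{22}|,\qquad t_0:=\Delta/8.$$
At time $1$, we also observe $V=t_0v^\perp\cdot X+\sqrt{t_0}\,B'$, where $B'$ is an independent standard normal variable. The posterior density at time $t$ is proportional to
$$\exp\Big(Y_t\cdot x-\tfrac{1+t}2|x|^2+\kappa\cos(\zeta-\arg x)+\mathbf 1_{\{t\ge1\}}\big[Vv^\perp\cdot x-\tfrac{t_0}2(v^\perp\cdot x)^2\big]\Big). \tag{30}$$
Let $\bar X_t$ be its mean, and let $\bar X_{1-}$ be the mean just before $V$ is observed. For an integer $\gamma\ge3$, define
$$\Omega:=\mathcal I+t_0\,\mathbb E\min_i\Sigma_{ii}+\int_0^{\gamma-1}\mathbb E|X-\bar X_t|^2dt.$$
We claim that $\Omega<2\ln\gamma$ when $\kappa$ is small and $\gamma$ is then chosen large.

*Step 2: Anisotropy.* At $\kappa=0$, the posterior given $Y_1=y$ is $\mathcal N(y/2,I_2/2)$. By Gaussian integration by parts, the $\kappa$-derivative of $\Sigma_{11}-\Sigma_{22}$ at zero is the convolution of the $\mathcal N(0,I_2/2)$ density with
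$$\tfrac14(\partial_1^2-\partial_2^2)\cos(\zeta-\arg x),$$
evaluated at $y/2$.

This derivative is continuous in $(y,\zeta)$ and is not identically zero. Indeed, Gaussian convolution is injective on tempered distributions, and $(\partial_1^2-\partial_2^2)(x_1/|x|)=1$ at $x=(1,0)$. The joint density of $(Y_1,\zeta)$ is at least $e^{-2\kappa}$ times its value at $\kappa=0$. Fatou's lemma therefore gives $\Delta\ge c\kappa$ for small $\kappa$.

For each such $\kappa$, the function $\Sigma_{11}-\Sigma_{22}$ is real analytic in $(Y_1,\zeta)$ and not identically zero. Hence $v$ is continuous in $(Y_1,\zeta)$ outside a null set.

*Step 3: Information balance.* Since $\arg X$ is uniform,
$$\mathcal C:=\mathrm{MI}(X;\zeta)=\mathbb E\ln(2\pi f(w))=\kappa^2/4+O(\kappa^4).$$
Also $\mathcal I=\kappa^2/2+O(\kappa^4)$, so $\mathcal I-2\mathcal C=O(\kappa^4)$.

Apply the two identities conditionally to the scalar $v^\perp\cdot X$. Since $\mathbb E|X|^4=8$,
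$$2\,\mathrm{MI}(X;V\mid\zeta,Y_{[0,1]})\ge t_0\,\mathbb E\max_i\Sigma_{ii}-4t_0^2.$$
Now use the chain rule in chronological order, applying (29) conditionally on $[0,1]$ and on $[1,\gamma-1]$. Since $-t_0\Delta+4t_0^2=-\Delta^2/16$, we get
$$\Omega\le2\,\mathrm{MI}(X;\zeta,V,Y_{[0,\gamma-1]})+(\mathcal I-2\mathcal C)-\Delta^2/16. \tag{31}$$

To evaluate the total information, condition on $Y_{[0,\gamma-1]}$ first. This path contributes $\ln\gamma$. Put $X_\gamma:=Y_{\gamma-1}/\gamma$, so that $\mathbb E|X-X_\gamma|^2=2/\gamma$. The remaining contributions are at most the expected relative entropies between the observation laws at $X$ and at $X_\gamma$. For $\zeta$ and $V$, these are bounded by
$$\kappa\,\mathbb E[1-\cos(\arg X-\arg X_\gamma)]\qquad\text{and}\qquad t_0/\gamma,$$
and both tend to zero as $\gamma\to\infty$. Thus (31) gives
$$\limsup_{\gamma\to\infty}(\Omega-2\ln\gamma)\le O(\kappa^4)-c\kappa^2,$$
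which proves the claim. Fix such $\kappa$ and $\gamma$.

**Part II.** *Step 1: The controller.* Run the algorithm of Section III on a clock $k$ that counts only its regular steps. We insert extra steps during which this clock is paused, and whose measurements do not enter (8) or the supervisor. Pausing is harmless because the target is stationary.

Use blocks $n\le k<\gamma n$, where $n=2^{m_0}\gamma^i$, and put $\sigma_n:=\sqrt{2/(\mathcal In)}$. Within a block, define the observable quantities
$$t:=k/n-1,\qquad Y_t^{(n)}:=(1+t)(\hat x_k-\hat x_n)/\sigma_n.$$
We evaluate the formulas for $v$ and $\bar X_t$ at $Y^{(n)}$ and at the values $\zeta^{(n)},V^{(n)}$ obtained as follows.

1. Before regular step $n$, move to $\hat x_n$ and record one bearing $\zeta^{(n)}$.
2. At each regular step, take as center the projection of $\hat x_n+\sigma_n\bar X_t$ onto $\mathcal D_k$.
3. Before regular step $2n$, let $\check x$ be the projection of $\hat x_n+\sigma_n\bar X_{1-}$ onto $\mathcal D_{2n}$. Stay at $\check x-v$ for $\lfloor t_0n/2\rfloor$ samples. For each, form $\xi$ by (7) with direction $v$ and radius $1$. Set $V^{(n)}:=\mathcal I\sigma_n\sum(\xi-v^\perp\cdot\hat x_n)$.

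The centers are predictable and lie in $\mathcal D_k$, so Lemmas IV.2 and IV.3 apply.

*Step 2: Convergence to the model.* Put $X^{(n)}:=(x-\hat x_n)/\sigma_n$, so that $\zeta^{(n)}=\arg X^{(n)}+w$. By (16) and Lemma IV.1,
$$X^{(n)}=-\sigma_n\sum_{j<n}v_j^\perp\ell'(w_j)+o(1),\qquad Y_t^{(n)}=tX^{(n)}+\sigma_n\sum_{n\le j<k}v_j^\perp\ell'(w_j)+o(1).$$
The estimates (13) and (18) also hold during the pause, and give
$$V^{(n)}=t_0v^\perp\cdot X^{(n)}+\sigma_n\sum_{\text{pause}}\ell'(w)+o(1).$$
All remainders tend to zero in $L^4$, uniformly within the block and over $\theta\in\Theta$.

The three sums involve disjoint sets of bounded independent variables. Their limiting covariances are $I_2$, $tI_2$ and $t_0$. The central limit theorem and the almost sure continuity of $v$ and $\arg$ give joint convergence in law of $(X^{(n)},\zeta^{(n)},Y_1^{(n)},Y^{(n)}_{k/n-1},V^{(n)})$ to the variables of Part I whenever $k/n\to1+t$. Their fourth moments are bounded.

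For fixed $v$, the mean of (30) is continuous in its arguments on either side of $t=1$. It is bounded by $C(1+|Y_t|+|V|)$, because (30) is a Gaussian density times a factor between $e^{-\kappa}$ and $e^\kappa$. The second-moment matrices of $X^{(n)}-\bar X_t$ are therefore bounded. They converge to those of the model, locally uniformly for $t\ne1$ and uniformly over $\Theta$.

*Step 3: Cost.* Since $\alpha\notin\pi\mathbb Z$, the matrices $v_kv_k^\top$ average to $I_2/2$. By (17), the expected cost of the regular steps in a block tends to
$$\mathcal I^{-1}\int_0^{\gamma-1}\mathbb E|X-\bar X_t|^2dt.$$
Again by (17), the cost of the pause tends to $\mathcal I^{-1}t_0\,\mathbb E\min_i\Sigma_{ii}$. The cost of the visit tends to $1$. The block cost thus tends to $\Omega/\mathcal I$.

At most $\ln N/\ln\gamma+O(1)$ blocks begin before time $N$. Hence
$$\limsup_{N\to\infty}\frac{\sup_\Theta J_N}{\ln N}\le\frac{\Omega}{\mathcal I\ln\gamma}<\frac2{\mathcal I}.\qquad∎$$

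**Remark V.2.** By Theorem V.1(2), such an improvement requires close approaches. For every fixed clearance $d_c>0$, the worst-case expected number of samples taken within distance $d_c$ of the target cannot be $o(\ln N)$.

## VI. CONCLUDING REMARKS

For the model of Section II and sensors satisfying (27), the minimax cumulative squared radial error is $(2\nu d^{*2}/\mathcal I+o(1))\ln N$. A certainty-equivalent controller attains it at every non-resonant angular step. For a stationary target and sufficiently diffuse von Mises noise, probing gives a strictly smaller constant.

We have not determined the optimal constant in the probing regime, or whether circling is optimal throughout the intermediate noise range. Condition (27) is sufficient and is not claimed to be sharp. The lower bounds also apply to speed-limited agents, but the proposed controllers use the unconstrained input in (1). Input limits, unknown noise densities and targets with process noise remain to be treated.
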